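# Optimal Orders of Convergence per Trajectory for Fully Actuated Nonlinear Optimal Control Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies how far the local quadratic convergence of Newton's method in optimal control can be improved without evaluating more trajectories or more derivatives. The problems have dynamics affine and running cost quadratic in the control, bounded Lipschitz second derivatives, a known terminal cost, and a coercive second variation. In each iteration, a method chooses one open-loop control and receives the derivatives of the data up to order two along the resulting trajectory. Order two is shown to be optimal for deterministic methods. For fully actuated systems, the supremum of the R-orders of randomized methods is then computed. If the data are only measurable in time, it equals $1+\sqrt{3/2}$, $(7+\sqrt{97})/8$ and $(8+\sqrt{154})/10$ in state dimensions $n=1,2,3$, and it equals $2$ for $n\ge4$. The same values hold if the second derivatives in the state are Hölder continuous in time with exponent below $1/2$. For exponents above $1/2$, the supremum is $2+2/\max\{4,n-1\}$. Orders above two are achieved by a Newton method with randomly dithered controls, and the matching lower bounds hold for strongly convex problems. Trajectories, not arithmetic operations, are counted.

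**Keywords.** nonlinear optimal control, Newton's method, maximal order of convergence, randomized algorithms, lower bounds

**Mathematics Subject Classification (2020).** 49M15, 65K10, 65Y20, 68W20

## 1. Introduction

Let a control $u\in L^2(0,1;\mathbb R^m)$ drive the system
$$\dot x(t)=b(t,x(t),u(t)),\qquad x(0)=x_0\in\mathbb R^n,\tag{1.1}$$
at the cost
$$J(u)=\int_0^1f(t,x(t),u(t))\,dt+g(x(1)).\tag{1.2}$$
The problem is to compute a control $\bar u$ that minimizes $J$.

Feng and Zhang [1, Theorem 5.5] proved that Newton's method converges locally quadratically in $L^2$ if the data have bounded Lipschitz second derivatives, $b_{uu}$ and $f_{uu}$ do not depend on $u$, and the second variation is coercive. They emphasize that every iterate is dynamically feasible. An iteration therefore sees one trajectory of (1.1), together with the derivatives of the data up to order two along it. We ask whether order two is the most that this information allows. Two features of the problem pull in opposite directions.

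(i) A trajectory is a continuum of points. If it oscillates around the current approximation, it samples the second derivatives on all sides of the unknown solution. The error of a Newton step is governed by a time average, which such samples can estimate.

(ii) A trajectory has to be driven by a control. The controls of a convergent method are bounded in $L^2$, so a trajectory can cross a tube of radius $\rho$ only $O(1/\rho)$ times.

### 1.1. Related work

Local quadratic convergence of Lagrange–Newton and SQP methods in optimal control was established by Alt [2], Alt and Malanowski [3], and Dontchev et al. [4]. Casas and Mateos [5] treat an SQP method that iterates on the control alone. The setting used here is that of Feng and Zhang [1], which is the closest earlier work.

The maximal order obtainable from given information is a classical subject for deterministic iterations; see Brent, Winograd and Wolfe [6] and Woźniakowski [7]. Kacewicz [8] showed that integrals of the function can raise the order, an earlier instance of a gain from a continuum of points. Arjevani, Shamir and Shiff [9] proved a $\log\log(1/\varepsilon)$ lower bound for second-order methods in strongly convex optimization. Hinder and Jiang [10] construct single functions on which convergence stays slow asymptotically. These works do not consider information collected along controlled trajectories.

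Several of our tools come from elsewhere. Randomization gains one half in the exponent of the error for integration (Bakhvalov [11]) and for initial value problems (see Heinrich and Milla [12]). Derivatives are estimated from artificial perturbations in stochastic approximation [13] and in extremum seeking [14]. Our correction step resembles Chebyshev's method. The lower bounds use Bakhvalov's bump functions, Gaussian conditioning under adaptive information [15], and the resisting oracle of [16]. To our knowledge, the resulting orders and the gain from randomization in this setting are new.

### 1.2. Main results

We work under the hypotheses of [1, Theorem 5.5], with $g$ known. Methods may use unlimited memory and computation, but they evaluate one open-loop control per iteration.

First, we show that the order in that theorem cannot be improved on the whole class, even by randomized methods. For deterministic methods this remains true when the system is fully actuated and the second derivatives are Lipschitz in time.

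Second, we determine the optimal randomized order for fully actuated systems. It depends on $n$ and on the Hölder exponent $\theta$ of $b_{xx}$ and $f_{xx}$ in time. The value $\theta=0$ means measurability, as in [1].

| | $n=1$ | $n=2$ | $n=3$ | $n=4,5$ | $n\ge6$ |
|---|---|---|---|---|---|
| $0\le\theta<\frac12$ | $1+\sqrt{3/2}\approx2.225$ | $\frac{7+\sqrt{97}}8\approx2.106$ | $\frac{8+\sqrt{154}}{10}\approx2.041$ | $2$ | $2$ |
| $\frac12<\theta\le1$ | $\frac52$ | $\frac52$ | $\frac52$ | $\frac52$ | $2+\frac2{n-1}$ |

The entries are suprema of attainable orders; see Theorem 5.5. The method that approaches them solves two linear-quadratic problems per iteration, with the same Riccati equation. No third derivative is evaluated or assumed to be continuous.

We do not determine the optimal randomized order at $\theta=1/2$, or whether the suprema above two are attained. The dither becomes very fast as the error decreases, and no saving in arithmetic operations is claimed.

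### 1.3. Organization of the paper

Section 2 fixes the problem classes and the notion of order. Section 3 analyzes dithered trajectories. Section 4 presents the method and proves its convergence. Section 5 proves the lower bounds and collects the results.

## 2. Notation and preliminaries

### 2.1. Notation

▷ *Constants.* We fix $m\ge n\ge1$, $L\ge2$ and $0<\alpha\le1/2$. The letter $C$ denotes constants that may depend on these numbers and on other fixed parameters, but not on the problem, the iteration index or the small scales.

▷ *Norms.* The $L^\beta(0,1)$ norm is $\|\cdot\|_\beta$, and $\|Y\|_*=\sup_t|\int_0^tY|$. Integration by parts gives
$$\|wY\|_*\le(\|w\|_\infty+\operatorname{Var}w)\,\|Y\|_*.\tag{2.1}$$

▷ *Slots.* The intervals of a partition of time are called slots.

### 2.2. Preliminaries

**Assumption 2.1.** The data $b,f,g$ are measurable, and twice differentiable in $(x,u)$. Their values and first derivatives at the origin are bounded by $L$. The first derivatives of $b$ and all second derivatives are bounded by $L$ everywhere, and the second derivatives are $L$-Lipschitz in $(x,u)$. Moreover, $b_{uu}$ and $f_{uu}$ do not depend on $u$.

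**Assumption 2.2.** There is an optimal control $\bar u$, with state $\bar x$ and adjoint $\bar p$, such that $|x_0|+\|\bar u\|_2\le L$ and $\langle J''(\bar u)v,v\rangle\ge\alpha\|v\|_2^2$ for all $v\in L^2$.

Up to the value of $L$, these are the hypotheses of [1, Theorem 5.5] with $T=1$. Both $b$ and $f$ are polynomials of degree at most two in $u$. The derivatives $b_u,b_x,f_{ux},f_{xx}$ are bounded polynomials in $u$, hence independent of $u$. Therefore
$$b=F(t,x)+B(t)u,\qquad f=V(t,x)+u^\top(S(t)x+e(t))+\tfrac12u^\top R(t)u.$$
We use two results of [1]. Coercivity implies $R\ge\alpha I$ a.e. [1, Theorem 4.7], so $\bar u=-R^{-1}(S\bar x+e+B^\top\bar p)$ is bounded. Newton's iterates satisfy $\|u^{k+1}-\bar u\|_2\le C\|u^k-\bar u\|_2^2$ in a ball of radius $1/C$ about $\bar u$ [1, Theorem 5.5].

Let $\mathcal P_n$ be the class of problems satisfying both assumptions. Let $\mathcal P_{n,0}$ consist of the *fully actuated* ones, for which $BB^\top\ge L^{-2}I$. For $0<\theta\le1$, the class $\mathcal P_{n,\theta}\subset\mathcal P_{n,0}$ is defined by
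$$|F_{xx}(t,x)-F_{xx}(t',x)|+|V_{xx}(t,x)-V_{xx}(t',x)|\le L|t-t'|^\theta.$$
It contains the autonomous problems in $\mathcal P_{n,0}$.

**Definition 2.3.** An *evaluation* of a control $u$ returns its state $x$ and, as functions of $t$, the values and the first and second $(x,u)$-derivatives of $b$ and $f$ at $(t,x(t),u(t))$. A *method* knows $x_0$, $g$ and a starting control $u^1$. It chooses $u^{k+1}$ as a measurable function of a random seed and the evaluations of $u^1,\dots,u^k$. It is *deterministic* if it ignores the seed.

The order $q$ is *attainable* on a class if, for every $\varepsilon>0$, there are a method and $r>0$ such that
$$\mathbb P\big(\|u^k-\bar u\|_2\le2^{-q^k}\text{ for all }k\ge1\big)\ge1-\varepsilon$$
for every problem in the class and every $u^1$ with $\|u^1-\bar u\|_2\le r$.

Thus Newton's method attains order two on $\mathcal P_n$. The state of $u^k$ is denoted by $x^k$.

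Consider consecutive slots $I_1,\dots,I_N$ covering $[0,1]$, a filtration $(\mathcal F_j)_{j\ge0}$, and a bounded process $Y$ whose restriction to $I_j$ is $\mathcal F_j$-measurable. Its *predicted mean* is $Y^\circ(t)=\mathbb E(Y(t)\mid\mathcal F_{j-2})$ on $I_j$ for $j\ge2$, and $Y^\circ=0$ on $I_1$.

**Lemma 2.4.**

(i) We have $\mathbb E\|Y\|_*\le\mathbb E\|Y^\circ\|_1+C\big(\sum_j\mathbb E(\int_{I_j}|Y|)^2\big)^{1/2}$.

(ii) Suppose that each of $K\ge2$ such processes satisfies $\int_{I_j}|Y|\le\gamma^2$ for all $j$, $|Y|^\circ\le1$ and $|Y^\circ|\le\gamma^2$. Then $\mathbb E\max\|Y\|_*\le C(\gamma\sqrt{\log K}+\gamma^2\log K)$.

*Proof.* The variables $\int_{I_j}(Y-Y^\circ)$, $j\ge2$, form two martingale difference sequences, one for each parity of $j$. The norm $\|Y\|_*$ is at most the sum of the two maximal partial sums, $\|Y^\circ\|_1$, and $2\max_j\int_{I_j}|Y|$. Doob's inequality gives (i).

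In (ii), the differences are bounded by $2\gamma^2$ and their conditional variances sum to at most $\gamma^2$. By Freedman's inequality [17], the maximal modulus of a component of either martingale exceeds $y$ with probability at most $2\exp(-y^2/(2\gamma^2+4\gamma^2y))$. A union bound and integration in $y$ give (ii). ∎

## 3. Analysis of dithered trajectories

### 3.1. The corrected Newton step

Let $G=(F,V)_x$, an $(n+1)\times n$ matrix, and write $p^+=(p,1)$. The Taylor remainder
$$\begin{aligned}\mathcal E(t,z)&=G(t,\bar x)-G(t,\bar x+z)+G_x(t,\bar x+z)z\\&=\int_0^1\big(G_x(t,\bar x+z)-G_x(t,\bar x+\lambda z)\big)z\,d\lambda\end{aligned}\tag{3.1}$$
is bounded by $C\rho^2$ and is $C\rho$-Lipschitz in $z$ on $|z|\le C\rho$.

Given an evaluated state $x$ and an approximate adjoint $\pi$, write $[t]$ for $(t,x(t))$ and consider
$$\left\{\begin{aligned}&\dot X=F[t]+F_x[t](X-x)+BU+d_1,\qquad X(0)=x_0,\\&-\dot P=G[t]^\top P^++(G_x[t](X-x))^\top\pi^++S^\top U+d_2,\\&P(1)=g_x(x(1))+g_{xx}(x(1))(X(1)-x(1))+d_3,\\&RU+SX+e+B^\top P=0.\end{aligned}\right.\tag{3.2}$$
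The *predictor* $(\hat x,\hat u,\hat p)$ is the solution with $d_1,d_2,d_3$ equal to zero. It is the Newton step with multiplier $\pi$. Put $\hat y=\hat x-x$. Given a bounded estimate $\tilde E$ of $E(t)=\mathcal E(t,x(t)-\bar x(t))$, the *corrector* is the solution with
$$\begin{aligned}d_1&=\tfrac12F_{xx}[t](\hat y,\hat y),\qquad d_2=(G_x[t]\hat y)^\top(\hat p^+-\pi^+)+\tilde E^\top\hat p^+,\\d_3&=g_x(\hat x(1))-g_x(x(1))-g_{xx}(x(1))\hat y(1).\end{aligned}$$
The *error* of a triple $(X,U,P)$ is $\|\dot X-\dot{\bar x}\|_\infty+\|U-\bar u\|_\infty+\|P-\bar p\|_\infty$.

**Lemma 3.1.** Suppose that $\|x-\bar x\|_\infty+\|\pi-\bar p\|_\infty\le C\rho$ with $\rho$ small. Then (3.2) is uniquely solvable. The predictor has error at most $C\rho^2$, and the corrector has error at most $C(\rho^3+\|\tilde E-E\|_*)$.

*Proof.* Eliminating $X$ and $P$ turns (3.2) into a linear equation for $U$. Its operator $\mathcal Q$ differs from $J''(\bar u)$ by $O(\rho)$ in operator norm on $L^2$, since the coefficients differ uniformly by $O(\rho)$. Hence $\mathcal Q\ge\alpha/2$, and (3.2) is uniquely solvable.

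Change the forcing by $(d_1',d_2',d_3')$, and put $\sigma=\|d_1'\|_\infty+\|d_2'\|_*+|d_3'|$. For fixed $U$, Gronwall's inequality shows that $X$ and $P$ change uniformly by $O(\sigma)$. So the solution $U$ changes by $O(\sigma)$ in $L^2$, and the corresponding $X,P$ change uniformly by $O(\sigma)$. The last and first equations give the same uniform bound for $U$ and $\dot X$.

With $\bar y=\bar x-x$, the optimal triple solves (3.2) for
$$\bar d_1=F(t,\bar x)-F[t]-F_x[t]\bar y,\qquad\bar d_2=(G_x[t]\bar y)^\top(\bar p^+-\pi^+)+E^\top\bar p^+,$$
and for $\bar d_3$ equal to $d_3$ with $\bar x$ in place of $\hat x$. These terms are $O(\rho^2)$, which proves the first bound. It follows that the forcing of the corrector differs from $(\bar d_1,\bar d_2,\bar d_3)$ by $O(\rho^3)$, apart from the term $(\tilde E-E)^\top\hat p^+$. Since $\hat p$ and its derivative are bounded, (2.1) finishes the proof. ∎

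It therefore suffices to estimate the time integrals of $E$.

### 3.2. The distribution of the state

Let $\operatorname{tri}$ be the $1$-periodic function equal to $4y$ on $[-\frac14,\frac14]$ and to $2-4y$ on $[\frac14,\frac34]$. Take slots $I_j=[t_{j-1},t_j]$ of length at most $h$. Let $\Theta:[0,1]\to\mathbb R^n$ start at zero and be affine on each slot. The components of its increments are independent, with density $(1-|y-2|)_+$. The *dither* of amplitude $\rho$ is
$$\xi=\rho\operatorname{tri}(\Theta),$$
taken componentwise. Let $\mathcal F_j$ be generated by the first $j$ increments. Each increment is uniform modulo $\mathbb Z^n$. So, for $t\in I_j$ with $j\ge2$, the vector $\xi(t)$ is uniform on $[-\rho,\rho]^n$ given $\mathcal F_{j-2}$.

Assume full actuation, and put $B^\dagger=B^\top(BB^\top)^{-1}$. Suppose that $\|w-\bar u\|_\infty\le c_0\rho$ and $\|A-F_x(\cdot,\bar x)\|_\infty\le c_0$. The control $w+B^\dagger(\dot\xi-A\xi)$ has the state $\bar x+z$, where $z=\xi+\Delta$ and
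$$\dot\Delta=F(t,\bar x+\xi+\Delta)-F(t,\bar x)-A\xi+B(w-\bar u),\qquad\Delta(0)=0.\tag{3.3}$$
Thus $|\dot\Delta|\le L|\Delta|+C\rho(c_0+\rho)$. We fix $c_0\le1/4$ so that $\|\dot\Delta\|_\infty\le\rho/4$ for small $\rho$.

Put $\Delta^\flat(t)=\Delta(t_{j-2})$ on $I_j$ for $j\ge2$, and $Q_D=D+[-\rho,\rho]^n$. For a cutoff $\delta\in[\rho,1)$, write
$$\mu=\max\{|z|/\rho,\delta\},\qquad\Lambda=\log(1/\rho).$$

**Lemma 3.2.** Let $\rho$ and $h$ be small.

(i) For $t\in I_j$ with $j\ge2$, the vector $z(t)$ has a density bounded by $C\rho^{-n}$ given $\mathcal F_{j-2}$. Outside the $C\rho h$-neighborhood of $\partial Q_{\Delta^\flat(t)}$, it differs from the uniform density on this cube by at most $Ch\rho^{-n}$.

(ii) For all $j$ and $r>0$, the time spent in $\{|z|\le r\}$ during $I_j$ is at most $C|I_j|r/\rho$.

(iii) For $t\in I_j$ with $j\ge2$, and for $i=1,2$,
$$\mathbb E\mu(t)^{-n}\le C\Lambda,\qquad\mathbb E\Big(\int_{I_j}\mu^{i-n}\Big)^2\le C\Lambda^2|I_j|^2\delta^{-(n-2i-1)_+}.$$

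*Proof.* (i) Fix all increments except the $(j-1)$st, denoted by $y$. Then
$$z(t)=\rho\operatorname{tri}(c+y)+\Delta^\flat(t)+\varpi(y)$$
with $c$ fixed. By (3.3) and Gronwall's inequality on $[t_{j-2},t]$, both $|\varpi|$ and its Lipschitz constant are at most $C\rho h$.

Consider a cube of side $1/2$ on which $\operatorname{tri}(c+y)$ is affine. There the map $y\mapsto z(t)$ is injective, with absolute Jacobian $(4\rho)^n(1+O(h))$. By the contraction principle, a point of $Q_{\Delta^\flat(t)}$ outside the boundary layer has exactly one preimage in this cube, within $O(h)$ of its preimage for $\varpi=0$. Points outside both $Q_{\Delta^\flat(t)}$ and the layer have none. The density of $y$ is Lipschitz, and its support meets boundedly many such cubes. Since the law is uniform for $\varpi=0$, the change of variables formula gives (i).

(ii) On $I_j$, the first component of $z$ has boundedly many monotone pieces, with slopes of modulus at least $3\rho/|I_j|$.

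(iii) The first bound follows from (i). Let $\tau_r$ be the time spent in $\{|z|\le r\rho\}$ during $I_j$. By (ii) and (i), $\tau_r\le C|I_j|r$ and $\mathbb E\tau_r\le C|I_j|r^n$. Hence $r^{i-n}\tau_r$ has root mean square at most $C|I_j|r^{(2i+1-n)/2}$. Sum over the dyadic $r$ between $\delta$ and $C$. ∎

### 3.3. The averaged remainder

For $|D|\le\rho/2$, let $\operatorname{av}_D$ denote the average over $z\in Q_D$, and put $\bar{\mathcal E}(t,D)=\operatorname{av}_D\mathcal E(t,z)$. This function is bounded by $C\rho^2$ and is $C\rho$-Lipschitz in $D$. Lemmas 2.4(i) and 3.2(i) give
$$\mathbb E\|\mathcal E(\cdot,z)-\bar{\mathcal E}(\cdot,\Delta)\|_*\le C\rho^2h^{1/2}.\tag{3.4}$$
With $|z|_D=\inf\{\lambda>0:z\in\lambda Q_D\}$, define
$$\omega=\tfrac1n\big(\max\{|z|_D,\delta\}^{-n}-1\big),\qquad\Omega_1(z,D)=(1-\omega)z,\qquad\Omega_2(z,D)=\omega\,z\otimes z.$$
For $|z|\le C\rho$, direct differentiation gives, almost everywhere,
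$$|\Omega_i|\le C\rho^i\mu^{i-n},\qquad|\nabla_{z,D}\Omega_i|\le C\rho^{i-1}\mu^{-n}.\tag{3.5}$$
Fix a smooth probability density $\varphi$ supported in the unit ball. Put $\varphi_a(y)=a^{-n}\varphi(y/a)$ and $G^a(t,x)=\int G(t,x+y)\varphi_a(y)\,dy$. Then $|G^a_{xx}|\le C$.

**Lemma 3.3.**

(i) If a tensor $M$ satisfies $|G_x(t,\bar x+z)-M|\le\ell$ on $Q_D$, then
$$\big|\operatorname{av}_D[(G_x(t,\bar x+z)-M)\Omega_1]-\bar{\mathcal E}(t,D)\big|\le C\delta\rho\ell.$$

(ii) We have
$$\big|\operatorname{av}_D[G^a_{xx}(t,\bar x+z)\Omega_2]-\bar{\mathcal E}(t,D)\big|\le C(\delta^2\rho^2+\rho a).$$

*Proof.* For bounded $\phi$, scaling and Fubini's theorem give
$$\operatorname{av}_D\int_\delta^1\phi(\lambda z)\frac{d\lambda}\lambda=\operatorname{av}_D(\omega\phi).$$
For (i), take $\phi(z)=(G_x(t,\bar x+z)-M)z$. By (3.1), $\mathcal E(t,z)=\phi(z)-\int_0^1\phi(\lambda z)\,d\lambda/\lambda$. The part $\lambda<\delta$ is $O(\delta\rho\ell)$.

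For (ii), take $\phi(z)=G^a_{xx}(t,\bar x+z)(z,z)$, and let $\mathcal E^a$ be the remainder of $G^a$. Then $\frac d{d\lambda}\mathcal E^a(t,\lambda z)=\phi(\lambda z)/\lambda$. So the inner integral equals $\mathcal E^a(t,z)+O(\delta^2\rho^2)$. Finally, $|\mathcal E^a-\mathcal E|\le C\rho a$ by (3.1). ∎

## 4. Convergence analysis of the dithered Newton method

Let $q_n$ be the larger root of
$$(q-1)^2+\frac{n-1}{n+2}(q-1)=\frac32.\tag{4.1}$$
Then $q_1,q_2,q_3$ are the irrational numbers in Section 1.2, and $q_4=2$. Put
$$q^*(n,\theta)=\begin{cases}q_{\min\{n,4\}},&0\le\theta<1/2,\\2+2/\max\{4,n-1\},&1/2<\theta\le1.\end{cases}$$
Orders above two have to be constructed in two cases: the *rough case* $\theta=0$, $n\le3$, and the *Hölder case* $\theta>1/2$.

### 4.1. The iteration

Fix $2<q<q^*(n,\theta)$. We choose $\eta>0$ small and then $\rho_0>0$ small, and put
$$\rho_k=\rho_0^{q^k},\qquad h_k=1/\lceil\rho_k^{\eta-1}\rceil.$$
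In iteration $k$ we write $\rho=\rho_k$ and $h=h_k$. A subscript "$-$" refers to iteration $k-1$.

**Algorithm 1 (dithered Newton method).**

**Initialization.** Evaluate $u^1$ and compute its adjoint. Let $(X,w,\pi)$ be the predictor for this state and adjoint. Set $k=2$.

**Step 1.** Draw a fresh dither $\xi$ of amplitude $\rho$, and evaluate
$$u^k=w+B^\dagger\big(\dot\xi-F_x(t,x^{k-1})\xi+\dot\zeta\big).$$
If $k=2$, set $k=3$ and repeat this step.

**Step 2.** Compute the predictor for $(x^k,\pi)$. Put $\hat z=x^k-\hat x$ and $\hat\Delta=\hat z-\xi$. Let $\tilde E=0$ on the first slot of $\xi$, and define it by (4.2) or (4.3) elsewhere.

**Step 3.** Replace $(X,w,\pi)$ by the corrector, increase $k$, and return to Step 1.

*In the rough case*, take $\zeta=0$ and
$$\nu=\frac{2(q-1)}{n+2},\qquad\ell=\rho_-^{1+\nu},\qquad\kappa=(\ell/\rho_-)^n,\qquad\delta=h^{1/2}.$$
Then $\rho\ll\ell\ll\rho_-$. The weight
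$$W(t)=2^n\kappa^{-1}\varphi\big((x^{k-1}(t)-X(t))/\ell\big)$$
selects the times at which the previous trajectory came close to the solution. To obtain the slots of $\xi$, start from the uniform partition of mesh $h$. If $k\ge3$, divide each slot that meets $\{W\ne0\}$ into $\lceil\kappa^{-1/2}\rceil$ equal slots. Set
$$\tilde E=W\,\big(G_x(t,x^k)-G_x(t,x^{k-1})\big)\,\Omega_1(\hat z,\hat\Delta).\tag{4.2}$$

*In the Hölder case*, $\xi$ uses the uniform partition of mesh $h$, and $\delta=h^{1/\max\{4,n-1\}}$. Choose an integer $1/\tau$ with $\tau^{\theta-1/2}\le\rho^{n+4}$. Let $\zeta$ be an independent dither with uniform mesh $\tau$ and amplitude $a=\rho\tau$. For $t$ in its $j$th slot, put $t'=(j-2)_+\tau$ and
$$\begin{aligned}\Gamma(t)&=-(2a)^n\big(G_x(t,x^k(t))-G_x(t',x^k(t'))\big)\otimes\nabla\varphi_a(\zeta(t)),\\\tilde E&=\Gamma\,\Omega_2(\hat z,\hat\Delta).\end{aligned}\tag{4.3}$$

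Every quantity in the algorithm is available from the evaluations. If a formula is undefined, the method repeats its last control from then on. This does not happen on the events considered below.

### 4.2. Local convergence with order greater than two

Let $\mathcal I_k$ be the event that $(X,w,\pi)$ has error at most $c_0\rho_j$ at the start of iteration $j$, for all $2\le j\le k$. By Gronwall's inequality and Lemma 3.1, $\mathcal I_3$ is certain if $u^1$ is close enough to $\bar u$ in $L^2$. We assume this from now on.

On $\mathcal I_k$, Section 3.2 applies conditionally on the past. Let $\bar x+z$ be the state of $u^k-B^\dagger\dot\zeta$. It equals $x^k$ in the rough case and differs from it by $O(a)$ in the Hölder case. Lemma 3.1 gives $|\hat z-z|+|\hat\Delta-\Delta^\flat|\le C\rho h$ outside the first slot. Since $h\le\delta^2$, (3.5) and Lemma 3.2(iii) imply there that
$$\mathbb E\big(|\Omega_i(\hat z,\hat\Delta)-\Omega_i(z,\Delta^\flat)|\ \big|\ \text{past}\big)\le C\Lambda\rho^ih.\tag{4.4}$$

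**Proposition 4.1.** In the rough case, put $\gamma^2=h_-(\rho_-/\ell)^{n-1}$. For $k\ge3$,
$$\mathbb E\big[1_{\mathcal I_k}\|\tilde E-E\|_*\big]\le C\Lambda\big(\rho^2\gamma+\rho\ell h^{1/2}\kappa^{-1/4}\big),\qquad\mathbb E\big[1_{\mathcal I_k}\|u^k-\bar u\|_2^2\big]\le C\rho^{2\eta}.$$

*Proof.* The inequalities $2<q<q_n$ imply $(n-1)\nu<1$, so $h_-\le\gamma^2\le1$ for small $\eta$. Put
$$W^*=1+\kappa^{-1}1\{|z_-|\le2\ell\}.$$
On $\mathcal I_{k-1}$, Lemma 3.2 applies to the previous dither. It shows that $W^*$ has integral at most $C\gamma^2$ over each previous slot, and predicted mean at most $C$. In particular, $\mathbb E[1_{\mathcal I_{k-1}}\|W^*\|_1]\le C$.

Let $\Sigma$ be the union of the subdivided current slots. The speed of $z_-$ is at most $C\rho_-^{-n\nu/(2q)}$. Since $q-1-\nu=n\nu/2$, the distance that $z_-$ travels in time $h$ is $o(\ell)$ for small $\eta$. Hence, on $\mathcal I_k$,
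$$\Sigma\subset\{|z_-|\le2\ell\},\qquad|\Sigma|\le\kappa\|W^*\|_1,\qquad W\le CW^*.$$
The second assertion follows from $\|\dot\xi\|_2^2\le C(\rho/h)^2(1+|\Sigma|/\kappa)$.

For the first assertion, abbreviate $\bar E=\bar{\mathcal E}(\cdot,\Delta)$ and write
$$\tilde E-E=(\tilde E-W\bar E)+(W-1)\bar E+(\bar E-E).$$
The last term is covered by (3.4).

*The first term.* Condition on the past. Where $W\ne0$, the tensor $M=G_x(t,x^{k-1})$ is within $C\ell$ of $G_x(t,\cdot)$ on the $C\rho$-ball about $\bar x(t)$. By (4.4), at an expected cost $C\Lambda\rho\ell h\|W\|_1$, we may replace the term outside the first slot by
$$Y=W\big[(G_x(t,\bar x+z)-M)\Omega_1(z,\Delta^\flat)-\bar{\mathcal E}(t,\Delta^\flat)\big].$$
On the first slot keep $Y=-W\bar E$, so that $|Y|\le CW\rho\ell$ there. Elsewhere $|Y|\le CW\rho\ell\mu^{1-n}$.

Lemmas 3.2(i) and 3.3(i) give $|Y^\circ|\le CW\rho\ell(\delta+h)$. The slots in $\Sigma$ have length at most $h\kappa^{1/2}$. Since $n\le3$, Lemma 3.2(iii) gives
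$$\sum_j\mathbb E\Big(\int_{I_j}|Y|\Big)^2\le C(\Lambda\rho\ell/\kappa)^2h\kappa^{1/2}|\Sigma|\le C(\Lambda\rho\ell)^2h\kappa^{-1/2}\|W^*\|_1.$$
Lemma 2.4(i), followed by averaging over the past, bounds this term by $C\Lambda\rho\ell h^{1/2}\kappa^{-1/4}$.

*The second term.* Both $X$ and $\Delta$ depend on the previous dither, so we need a bound that is uniform in them. Let $\mathcal K$ be the set of $\frac12$-Lipschitz curves $v=(v_1,v_2)$ in $\mathbb R^{2n}$ with $v(0)=0$. It contains $(X-\bar x,\Delta)/\rho$. Put
$$Y_v=\Big(2^n\kappa^{-1}\varphi\big((z_--\rho v_1)/\ell\big)-1\Big)\rho^{-2}\bar{\mathcal E}(t,\rho v_2).$$
It suffices to prove $\mathbb E\sup_v\|Y_v\|_*\le C\gamma$ on $\mathcal I_{k-1}$, the expectation being over the previous dither.

We have $|Y_0|\le CW^*$ and $|Y_v-Y_{v'}|\le C\|v-v'\|_\infty W^*$. As a function of $z_-$, each $Y_v$ has average zero over the cube in Lemma 3.2(i). Hence $Y_0$ and $(Y_v-Y_{v'})/\|v-v'\|_\infty$ have predicted means $O(h_-)$. Up to a constant factor, they satisfy the hypotheses of Lemma 2.4(ii).

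Rounding on a grid gives $2^{-i}$-nets of $\mathcal K$ in the uniform norm with at most $\exp(C2^i)$ elements. Telescope $Y_v$ through its approximations in these nets, as long as $2^i\le\gamma^{-2}$. This gives
$$\mathbb E\sup_v\|Y_v\|_*\le C\sum_{1\le2^i\le\gamma^{-2}}2^{-i}\big(\gamma2^{i/2}+\gamma^22^i\big)+C\gamma^2\,\mathbb E\|W^*\|_1\le C\gamma.\qquad∎$$

**Proposition 4.2.** In the Hölder case, for $k\ge3$,
$$\mathbb E\big[1_{\mathcal I_k}\|\tilde E-E\|_*\big]\le C\Lambda\rho^2\delta^2,$$
and $\|u^k-\bar u\|_\infty\le C\rho^\eta$ on $\mathcal I_k$.

*Proof.* The second assertion follows from $|\dot\xi|\le C\rho/h$ and $|\dot\zeta|\le C\rho$.

Condition on the past and on $\xi$, and write $x^k=\bar x+z+\zeta+\Delta'$. Taylor's formula and Gronwall's inequality give
$$\|\Delta'\|_\infty\le C\big(\|F_x(\cdot,\bar x+z)\zeta\|_*+a^2\big).$$
The predicted mean of $\zeta$ on its own slots is zero. So $\mathbb E\|\Delta'\|_\infty\le Ca\tau^{1/2}$ by Lemma 2.4(i).

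Dropping $\Delta'$ in (4.3) therefore changes $\Gamma$ by $O(\tau^{1/2})$ in mean. The modified process is bounded by $C\tau^\theta/a$, because $\bar x+z+\zeta$ is $C$-Lipschitz. Outside the first slot of $\zeta$, its predicted mean is $G^a_{xx}(t,\bar x+z)$. Indeed, $\zeta(t)$ is conditionally uniform, the value at $t'$ is already determined, and $\int\nabla\varphi_a=0$. Lemma 2.4(i) gives
$$\mathbb E\|\Gamma-G^a_{xx}(\cdot,\bar x+z)\|_*\le C\tau^{\theta+1/2}/a\le C\rho^{n+3}.$$
The curves $\hat z$ and $\hat\Delta$ are $C$-Lipschitz. By (3.5), the factor multiplying $\Gamma$ in $\tilde E$ has supremum and variation at most $C\rho^{-n}$. By (2.1), we may replace $\Gamma$ by $G^a_{xx}(t,\bar x+z)$ at an expected cost $C\rho^3$.

Now average over $\xi$. In view of (3.4) and (4.4), up to $C\Lambda\rho^2h^{1/2}$ it remains to estimate
$$Y=G^a_{xx}(t,\bar x+z)\Omega_2(z,\Delta^\flat)-\bar{\mathcal E}(t,\Delta^\flat)$$
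outside the first slot of $\xi$. We have $|Y|\le C\rho^2(1+\mu^{2-n})$. Lemmas 3.2(i) and 3.3(ii) give $|Y^\circ|\le C\rho^2(\delta^2+h)$. Lemmas 2.4(i) and 3.2(iii), together with the choice of $\delta$, yield
$$\mathbb E\|Y\|_*\le C\Lambda\rho^2\big(\delta^2+h^{1/2}\delta^{-(n-5)_+/2}\big)\le C\Lambda\rho^2\delta^2.\qquad∎$$

**Theorem 4.3.** Let $\theta\in[0,1]\setminus\{1/2\}$. Every order $q$ with $2<q<q^*(n,\theta)$ is attainable on $\mathcal P_{n,\theta}$ by Algorithm 1.

*Proof.* We first compute the exponents at $\eta=0$, omitting $\Lambda$. Both terms in the first bound of Proposition 4.1 are powers of $\rho_-$ with exponent
$$2q+\frac12-\frac{(n-1)(q-1)}{n+2}.$$
By (4.1), this exceeds $q^2$ when $2<q<q_n$. The first bound of Proposition 4.2 is $\rho^{q^*(n,\theta)}$. So, for small $\eta$ and $\rho_0$, the relevant bound is at most $\rho_k^{q+\eta}$ for every $k\ge3$.

Lemma 3.1 and Markov's inequality give $\mathbb P(\mathcal I_k\setminus\mathcal I_{k+1})\le C\rho_k^\eta$. Similarly,
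$$\mathbb P\big(\mathcal I_k\cap\{\|u^k-\bar u\|_2>\rho_k^{\eta/2}\}\big)\le C\rho_k^\eta.$$
This also holds for $k=2$, where the partition is uniform. Choose $\rho_0$ so that all these probabilities sum to at most $\varepsilon$ and $\rho_0^{\eta/2}\le1/2$. Then choose the starting radius $r\le2^{-q}$ so that $\mathcal I_3$ is certain. ∎

## 5. Lower bounds for the order of convergence

### 5.1. A family of strongly convex problems

Consider
$$\dot x=B(t)u,\quad x(0)=0,\qquad J(u)=\int_0^1\big(\tfrac12|u|^2-\Phi(t,x)\big)\,dt.\tag{5.1}$$
Here $B=1$, except in case (d) below, where $B=1_{[0,1/2]}$. If $m>n$, the remaining components of $u$ enter only through $|u|^2$. The potential $\Phi$ depends on the first $d$ coordinates, and we identify states with their projections to $\mathbb R^d$.

If $|\Phi_{xx}|\le1/8$, then $J''\ge7/8$ everywhere. The optimal state is the unique solution of
$$x=K\Phi_x(\cdot,x),\qquad(K\phi)(t)=\int_0^tB(r)^2\int_r^1\phi(t')\,dt'\,dr.\tag{5.2}$$
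We have $\|K\phi\|_\infty\le\min\{\|\phi\|_1,2\|\phi\|_*\}$. Also, $(K\phi)(1)\ge\frac12\|\phi\|_1$ for scalar $\phi\ge0$ supported in $[\frac12,1]$.

We treat five cases together. In each, fix $q>q_0$, $M\ge1$ and $0<\varepsilon\le1/8$. Choose $\eta>0$ small and then $s>0$ small, and put $s_k=s^{q^k}$ for $k\ge-1$. Factors such as $2^k$ and $\log(1/s_k)$ are then dominated by any fixed negative power of $s_k$, uniformly in $k$.

| Case | Methods | Class | $q_0$ | $d$ | $N_k$ | $\delta_k$ |
|---|---|---|---|---|---|---|
| (a) | deterministic | $\mathcal P_{n,1}$ | $2$ | $1$ | $\lceil1/s_k\rceil$ | $s_k^\eta$ |
| (b) | all | $\mathcal P_{n,1}$ | $5/2$ | $1$ | $\lceil1/s_k\rceil$ | $s_k^\eta$ |
| (c) | all | $\mathcal P_{n,1}$, $n\ge2$ | $2n/(n-1)$ | $n$ | $1$ | $s_k^{1+\eta}$ |
| (d) | all | $\mathcal P_n$ | $2$ | $1$ | $1$ | $s_k^\eta$ |
| (e) | all | $\mathcal P_{n,\theta}$, $0<\theta<\frac12$ | $q_d$ | $\min\{n,4\}$ | $\lceil s_{k-1}^{(d-1)\nu-1}\rceil$ | $s_k^\eta$ |

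In cases (a)–(d), put $\theta=1$. In case (e), put
$$\nu=\frac{2(q_0-1)}{d+2},\qquad\ell_k=s_{k-1}^{1+\nu}.$$
Then $s_k\ll\ell_k\ll s_{k-1}$, and (4.1) gives
$$1-(d-1)\nu=2q_0(q_0-2)\ge0.\tag{5.3}$$
In case (e) we also assume $q<5/2$. This is harmless, because decreasing $q$ strengthens the lower bound.

The potential is $\Phi=\sum_{k\ge0}\Phi_k$. The *level* $\Phi_k$ is supported in $T_k=[1-2^{-k-1},1-2^{-k-2}]$. Divide $T_k$ into $N_k$ equal slots. Rescale to the $i$th slot a fixed $\beta\in C_c^\infty(0,1)$ with $0\le\beta\le1$ and $\int\beta^2=1/2$, and call the result $\beta_i$.

Let $\chi$ be smooth, equal to $1$ on $|y|\le2$ and to $0$ on $|y|\ge3$. Let $\mathcal N(r)$ be a maximal $r$-separated subset of the unit ball of $\mathbb R^d$. In cases (b)–(e), take independent standard Gaussian vectors $Z_{i,c}$ and put
$$\Phi_k=s_k^\eta\sum_i\beta_i(t)^2\sum_{c\in\mathcal N(s_k)}\psi_{c,Z_{i,c}}(x),\qquad\psi_{c,z}(x)=s_k^2\,\chi\Big(\frac{x-c}{s_k}\Big)\langle z,x-c\rangle.\tag{5.4}$$
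In case (e), add to $\Phi_k$ the *mask*
$$s_k^\eta\Big(\sum_i\beta_i(t)\Big)\sum_\ell\sum_{c\in\mathcal N(\ell)}\sum_{|\iota|\le2}O_{\ell,c,\iota}\Big(\frac t{N_k\ell^2}\Big)\,\ell^{3-|\iota|}(x-c)^\iota\,\chi\Big(\frac{x-c}\ell\Big).\tag{5.5}$$
Here $\ell$ runs over the powers of two in $[\ell_k/16,s_{k-1}]$, and $\iota$ is a multi-index. The $O_{\ell,c,\iota}$ are independent centered Gaussian processes with covariance $e^{-|t-t'|}$. Different levels are independent. The purpose of the mask is to hide a bump of (5.4) even from a trajectory that passes through it.

Let $x^{[k]}$ be the optimal state for $\Phi_0+\dots+\Phi_{k-1}$, with $x^{[0]}=0$, and put $a_k=x^{[k]}(1)$. By (5.2), $x^{[k]}=a_k$ on $T_k$. Inductively, call $\Phi_k$ *regular* if the earlier levels are regular and:

- its $x$-derivatives of orders $0$ to $3$ are bounded by $\varepsilon$;
- its Hessian is $\theta$-Hölder in $t\in[0,1]$ with constant $\varepsilon$;
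- $\|\partial_x\Phi_k(\cdot,a_k)\|_*\le s_k/8$.

Let $\mathcal R$ be the event that all levels are regular.

**Lemma 5.1.** In cases (b)–(e), $\mathbb P(\mathcal R)\to1$ as $s\to0$. Whenever all levels are regular, problem (5.1) belongs to the stated class, $\|\bar u\|_\infty\le\varepsilon$, and, with $x^{[\infty]}=\bar x$,
$$\|x^{[l]}-x^{[k]}\|_\infty\le s_k\qquad(k\le l\le\infty).\tag{5.6}$$

*Proof.* Level $k$ involves polynomially many (in $1/s_k$) Gaussian vectors and unit time intervals of the processes $O$. Their norms, taken in $C^\theta$ for the processes, have finite moments of all orders. So all of them are at most $s_k^{-\eta/2}$ with probability at least $1-s_k$.

At each scale, boundedly many cutoffs overlap. Moreover, $s_kN_k\le2$, and in (5.5) we have $\ell N_k\le2$ and $\ell(N_k\ell^2)^{-\theta}\le1$. The norms in the first two conditions are therefore at most $C2^k\log(1/s_k)s_k^{\eta/2}\le\varepsilon$.

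For the third condition, fix the earlier levels. The part (5.4) contributes $O(s_k^2)$. The primitive of $(\sum_i\beta_i)O(\cdot/\vartheta)$ is Gaussian, with increments of variance at most $2\vartheta|t-t'|$. By Kolmogorov's criterion, its expected supremum is at most $C\vartheta^{1/2}$. The mask thus contributes at most $C\sum_\ell\ell^3N_k^{1/2}\le Cs_{k-1}^{5/2}$ in mean. It violates the condition with probability $O(s_{k-1}^{5/2-q})$. Summation over $k$ proves the first assertion.

The levels have disjoint time supports, which gives membership in the class. The formula $\bar u(t)=B(t)\int_t^1\Phi_x(\cdot,\bar x)$ bounds $\bar u$. By (5.2),
$$\|x^{[k+1]}-x^{[k]}\|_\infty\le\tfrac18\|x^{[k+1]}-x^{[k]}\|_\infty+2\|\partial_x\Phi_k(\cdot,a_k)\|_*,$$
so this difference is at most $s_k/3$. The same contraction estimate shows that $x^{[l]}\to\bar x$. Summation gives (5.6). ∎

### 5.2. Perturbations that the method cannot see

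Fix a method started at $u^1=0$ whose controls always satisfy $\|u^k\|_2\le M$. Define
$$\Xi_k(a,r)=\sum_{j=1}^k\int_0^11\{|x^j(t)-a|\le r\}\,(1+|u^j(t)|)\,dt,$$
with $\Xi_k=0$ for $k\le0$. Then
$$\int_{\mathbb R^d}\Xi_k(a,r)\,da\le Ckr^d\qquad(k\ge1).\tag{5.7}$$
Let $\mathcal B_k$ be the event that $\Phi_0,\dots,\Phi_{k-1}$ are regular and
$$\Xi_j(a_k,r)\le\delta_j(r/s_j)^d\qquad\text{for }j\in\{k-1,k\},\ s_k\le r\le1.\tag{5.8}$$
In case (a), only $j=k$ is required. The event $\mathcal B_0$ is certain.

Call a slot of $T_k$ *free* if, throughout that slot,

- in cases (a)–(d), $x^1,\dots,x^k$ stay at distance greater than $4s_k$ from $a_k$;
- in case (e), $x^1,\dots,x^{k-1}$ stay at distance greater than $\ell_k$ from $a_k$.

Let $\lambda$ be the sum of the $\beta_i$ over the free slots.

**Lemma 5.2.** On $\mathcal B_k$, we have $\int\lambda^2\ge|T_k|/4$. Moreover, there are functions $\phi_z$ supported in $T_k$, linear in $z\in\mathbb R^d$ and determined by $a_k,x^1,\dots,x^k$, with the following properties.

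(i) The $x$-derivatives of $\phi_z$ of orders $0,1,2$ vanish along $x^1,\dots,x^k$.

(ii) If a curve $y$ satisfies $|y-a_k|\le s_k$ on $T_k$, then
$$\|\partial_x\phi_z(\cdot,y)-s_k^{2+\eta}\lambda^2z\|_1\le\tfrac1{10}s_k^{2+\eta}|z|\int\lambda^2.$$

(iii) In cases (b)–(e), adding $\phi_z$ to $\Phi_k$ amounts to a shift of its Gaussian coefficients. The squared Cameron–Martin norm of this shift is at most $C(k+1)^2\log(1/s_k)N_k|z|^2$.

*Proof.* Suppose that a trajectory comes within $r$ of $a_k$ during a slot $I$. It either stays within $2r$ throughout $I$, or travels a distance $r$ inside that larger ball. So the slot contributes at least $\min\{r,|I|\}$ to the corresponding $\Xi(a_k,2r)$. By (5.8):

- In (a) and (b), the slots that are not free have total length at most $8\delta_k$.
- In (c), the only slot is free, since $8^d\delta_k<4s_k$.
- In (d), the only slot is free, since states are constant on $T_k$ and $8\delta_k<|T_k|$.
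- In (e), the slots are longer than $\ell_k$. At most $\delta_{k-1}(2\ell_k/s_{k-1})^d/\ell_k\le2^d\delta_{k-1}N_k$ of them are not free.

Thus at least half of the slots are free, which proves the first assertion.

Choose $c\in\mathcal N(s_k)$ within $s_k$ of $a_k$. The function $\psi_{c,z}$ vanishes outside the $4s_k$-ball about $a_k$, and its gradient is $s_k^2z$ on the $s_k$-ball. In cases (a)–(d), all the claims hold for $\phi_z=s_k^\eta\lambda^2\psi_{c,z}$.

In case (e), put
$$D(t)=\min\Big\{s_{k-1},\ \min_{1\le j<k}|x^j(t)-a_k|\Big\},\qquad w_\ell(t)=\Big(1-\Big|\log_2\frac{D(t)}{8\ell}\Big|\Big)_+.$$
On the free slots, the $w_\ell$ sum to one. Each $w_\ell$ vanishes unless $4\ell<D<16\ell$. By the chain rule and (5.8),
$$|\dot w_\ell|\le C\ell^{-1}\sum_{j<k}|u^j|,\qquad|\{w_\ell\ne0\}|\le(16\ell/s_{k-1})^d.\tag{5.9}$$
Choose $c_\ell\in\mathcal N(\ell)$ within $\ell$ of $a_k$. Let $\Pi_t$ be the quadratic Taylor polynomial of $\psi_{c,z}$ at $x^k(t)$, with $\Pi_t=0$ if $k=0$. Define
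$$\phi_z(t,x)=s_k^\eta\lambda(t)^2\Big[\psi_{c,z}(x)-\sum_\ell w_\ell(t)\,\chi\Big(\frac{x-c_\ell}\ell\Big)\Pi_t(x)\Big].$$

On a free slot, $x^1,\dots,x^{k-1}$ lie outside the support of the bracket. If $|x^k(t)-a_k|\le4s_k$, the bracket equals $\psi_{c,z}-\Pi_t$ near $x^k(t)$. Otherwise $\Pi_t=0$ and the bracket vanishes near $x^k(t)$. This proves (i).

In (ii), the discrepancy comes from $\nabla\Pi_t(y)=O(s_k^2|z|)$. By (5.8), this is nonzero on a set of measure at most $4^d\delta_k\ll|T_k|$. This proves (ii).

For (iii), the first term of $\phi_z$ shifts at most $N_k$ vectors $Z_{i,c}$ by $z$. The second shifts $O_{\ell,c_\ell,\iota}(t/(N_k\ell^2))$ by
$$v(t)=-\lambda w_\ell\,\ell^{|\iota|-3}\times\big(\text{coefficient of }(x-c_\ell)^\iota\text{ in }\Pi_t\big).$$
We have $\partial_t\Pi_t(x)=\frac12\psi_{c,z}'''(x^k)(\dot x^k,x-x^k,x-x^k)$ and $|\dot\lambda|\le C/s_k$. Together with (5.9), this gives
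$$|v|\le C|z|\,\frac{s_k}\ell\,1\{w_\ell\ne0\},\qquad|\dot v|\le\frac{C|z|}\ell\Big(1+\sum_{j\le k}|u^j|\Big).$$
The squared Cameron–Martin norm of $v$ is therefore
$$\frac12\int\Big(\frac{v^2}{N_k\ell^2}+N_k\ell^2\dot v^2\Big)\le C|z|^2\Big(\frac{s_k^2\,\ell^{d-4}}{N_k\,s_{k-1}^d}+(k+1)^2N_k\Big).$$
Since $d\le4$, the first term is largest at the smallest $\ell$. It is at most $CN_k$ because
$$2q-4+(d-4)\nu\ge2(d-1)\nu-2,$$
which is equivalent to $q\ge q_0$. Summing over the $O(\log(1/s_k))$ scales proves (iii). ∎

**Lemma 5.3.** On $\mathcal B_k$, consider two potentials with all levels regular that differ by $\phi_z$ in level $k$. For every $l>k$, their values of $a_l$ differ by at least $2^{-k-7}s_k^{2+\eta}|z|$.

*Proof.* Let $y,y'$ be the two states $x^{[l]}$, and put $\varsigma=s_k^{2+\eta}|z|\int\lambda^2$. By (5.2),
$$\|y'-y-K\partial_x\phi_z(\cdot,y')\|_\infty\le\tfrac18\|y'-y\|_\infty.$$
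By (5.6) and Lemma 5.2(ii), the function $K\partial_x\phi_z(\cdot,y')$ has uniform norm at most $1.1\varsigma$, and modulus at least $0.4\varsigma$ at $t=1$. Hence $|y'(1)-y(1)|\ge0.4\varsigma-1.1\varsigma/7\ge\varsigma/5$. Finally, $\int\lambda^2\ge2^{-k-4}$. ∎

### 5.3. The optimal orders

**Theorem 5.4.** Consider any row of the table in Section 5.1. Let $q>q_0$, $M\ge1$ and $0<\varepsilon\le1/8$. There is $s\in(0,1)$ with the following property. For every method of the stated kind, started at $u^1=0$, some problem (5.1) in the stated class satisfies $\|\bar u\|_\infty\le\varepsilon$ and
$$\mathbb P\Big(\sup_k\|u^k\|_2>M\quad\text{or}\quad\|u^k-\bar u\|_2\ge s^{q^k}\text{ for all }k\ge1\Big)\ge1-\varepsilon.$$

*Proof.* Modify the method so that it uses the zero control in place of any control of norm greater than $M$. This changes nothing on the event $\sup_k\|u^k\|_2\le M$.

Suppose that all levels are regular and $\mathcal B_k$ holds, with $k\ge1$. Then $\Xi_k(a_k,2s_k)<|T_k|$, so $|x^k(t)-a_k|>2s_k$ for some $t\in T_k$. By (5.6),
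$$\|u^k-\bar u\|_2\ge|x^k(t)-\bar x(t)|\ge s_k.$$
It remains to make all the events $\mathcal B_k$ hold.

*Cases (b)–(e).* Let $\mathcal G_k$ be generated by the seed, the levels other than $\Phi_k$, and the first $k$ evaluations. Then $\mathcal B_k\in\mathcal G_k$. The states $x^1,\dots,x^{k+1}$ and the function $\Xi_{k+1}$ are also $\mathcal G_k$-measurable, because the dynamics do not involve $\Phi$.

Fix the seed and the other levels. An evaluation reveals countably many linear functionals of the Gaussian coefficients of $\Phi_k$, namely the derivatives of orders at most two along the curve at rational times. Each curve is determined by the earlier evaluations. By induction on the evaluations, the conditional law of the coefficients is the same as if the curves had been fixed in advance.

By Lemma 5.2(i), the shifts in Lemma 5.2(iii) are orthogonal, in the Cameron–Martin space, to all observed functionals. Thus, given $\mathcal G_k$ and on $\mathcal B_k$,
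$$\Phi_k=\Phi_k^\perp+\phi_Z,$$
where $Z$ is a centered Gaussian vector independent of $\Phi_k^\perp$. Its inverse covariance is the Gram matrix of the shifts. Its density is therefore at most $(C(k+1)^2\log(1/s_k)N_k)^{d/2}$.

Now fix $\Phi_k^\perp$ as well. By Lemma 5.3, on the set of $Z$ for which $\mathcal R$ holds, the map $Z\mapsto a_l$ has a Lipschitz inverse with constant $2^{k+7}s_k^{-2-\eta}$. Consequently, for Borel sets $A\subset\mathbb R^d$ and $l\in\{k+1,k+2\}$,
$$\mathbb P(\mathcal R,\ a_l\in A\mid\mathcal G_k)\le\sigma_k^{-d}|A|\quad\text{on }\mathcal B_k,\qquad\sigma_k=s_k^{2+2\eta}N_k^{-1/2}.$$

Apply (5.7) and Markov's inequality at dyadic radii, and use monotonicity in $r$. The probability that $\mathcal R\cap\mathcal B_k$ holds but
$$\Xi_{k+1}(a_l,r)>\delta_{k+1}(r/s_{k+1})^d$$
for some such $l$ and some $r\in[s_{k+2},1]$ is at most
$$C(k+1)\log(1/s_k)\,\frac{s_{k+1}^d}{\delta_{k+1}\,\sigma_k^d}.\tag{5.10}$$

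In cases (b), (d) and (e), we have $\sigma_k\ge\frac12s_k^{q_0+2\eta}$; for (e) this follows from (5.3). The fraction in (5.10) is then $O(s_k^{d(q-q_0)-O(\eta)})$. In case (c), it equals $s_k^{(n-1)q-2n-O(\eta)}$. These exponents are positive for small $\eta$, so the sum of (5.10) over $k$ tends to zero with $s$.

On $\mathcal R$ and outside these exceptional events, every $\mathcal B_k$ holds by induction. By Lemma 5.1, this has probability greater than $1-\varepsilon$ for small $s$. Fubini's theorem yields one potential with all levels regular for which it has probability at least $1-\varepsilon$ over the seed.

*Case (a).* We choose the levels successively. Suppose that $\Phi_0,\dots,\Phi_{k-1}$ are fixed and that $\mathcal B_k$ holds for the run on their sum. Take $\Phi_k=\phi_z$ with $z\in[0,1]$. This level is regular for small $s$. It does not change the first $k$ evaluations, so $u^1,\dots,u^{k+1}$ do not depend on $z$.

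For uniformly distributed $z$, Lemma 5.3 bounds the density of $a_{k+1}$ by $s_k^{-2-2\eta}$. Estimate (5.10), with $\sigma_k=s_k^{2+2\eta}$, is less than one. Hence $\mathcal B_{k+1}$ holds for some $z$, which we fix. Later levels do not change the first $k+1$ evaluations. So all $\mathcal B_k$ hold for the run on the full potential. ∎

**Theorem 5.5.** In the sense of Definition 2.3, the following hold.

(i) The largest order attainable by deterministic methods is $2$, on $\mathcal P_n$ and on every $\mathcal P_{n,\theta}$.

(ii) The largest order attainable by randomized methods on $\mathcal P_n$ is $2$.

(iii) For $\theta\in[0,1]\setminus\{1/2\}$, the supremum of the orders attainable by randomized methods on $\mathcal P_{n,\theta}$ is $q^*(n,\theta)$.

*Proof.* Newton's method attains order two, and Theorem 4.3 gives the orders between $2$ and $q^*(n,\theta)$.

Conversely, take a row of the table in Section 5.1. Suppose that a method of the stated kind attains an order $q'>q_0$ with radius $r$ and probability $3/4$. Apply Theorem 5.4 with $q_0<q<q'$, $M=1$ and $\varepsilon=\min\{r,1/8\}$. With positive probability, $s^{q^k}\le\|u^k-\bar u\|_2\le2^{-(q')^k}$ for all $k$, which is impossible.

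The classes decrease as $\theta$ increases. So (i) follows from case (a), (ii) from case (d), and (iii) from cases (b), (c) and (e). ∎

**Remark 5.6.** When $B=1$ in (5.1), every $W^{1,2}$ curve starting at zero is a state, and the dependence on $u$ is known. Evaluating the data along an infeasible pair $(x,u)$ reveals exactly what evaluating the control $\dot x$ reveals. Cases (a), (b), (c) and (e) therefore also limit the order of SQP-type methods whose state iterates satisfy the initial condition and converge in $W^{1,2}$.
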